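# Optimal Kernel Design on a Tree: A Direct Proof for the Condensing Sort and Select Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The condensing sort and select algorithm (CSSA) of Baraniuk and Jones maximizes a linear measure with nonnegative coefficients over the kernels that lie between 0 and 1, are nonincreasing along a finite rooted tree, and have bounded volume. Its original optimality proof first characterizes the node groups of an optimal kernel and then verifies that the algorithm finds them. We give a short proof that needs neither step. Placing all of the unspent volume on the group with the largest average bounds the optimal value from above and violates at most one constraint. Either this kernel is the algorithm's output, or some optimal kernel meets that constraint with equality, which justifies the algorithm's next move. The proof covers every volume and every way of breaking ties. The original theorem also requires the value at the root to be exactly 1, and in that literal form it fails on a two-node tree. After a change of initialization, the same proof handles this requirement whenever it is feasible.**

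## I. INTRODUCTION

A bilinear time-frequency distribution is specified by a kernel, which weights the ambiguity function of the signal. Baraniuk and Jones [1], [2] match the kernel to the signal by passing as much ambiguity-function energy as possible, subject to a volume bound and a radial monotonicity constraint. On a sampling grid, this becomes a linear program whose variables are ordered by a tree. For a tree with $Q$ nodes, their *condensing sort and select algorithm* (CSSA) runs in $O(Q\log Q)$ time [1]. It has since been applied to wavelet tree approximation [3], where it solves a relaxation of the exact projection problem [4].

The main theorem of [1], Theorem 2 there, asserts that the output of the CSSA is optimal. Its proof defines "complete supernodes" recursively, shows that a second procedure based on them is optimal, and shows that the CSSA reproduces that procedure. This takes two auxiliary theorems, three lemmas, and four claims.

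The same linear program arises as the relaxation of the tree knapsack problem, studied by Shaw and Cho [5]. For general precedence constraints, Dose, Furini, and Locatelli [6] characterize an optimal solution by a sequence of "macroitems" of nonincreasing profit-to-weight ratio. Contraction algorithms that compute such layers, in $O(Q\log Q)$ time on rooted trees, are given in [7].¹ Like complete supernodes, these layers are closely related to Sidney's decomposition in scheduling [8]. The rule of merging an extreme group with its parent also predates the CSSA. It appears in Thompson's algorithm for isotonic regression on a tree [9] and in the sequencing work of Horn [10] and of Adolphson and Hu [11].

Our aim is to prove the optimality of the CSSA without characterizing any decomposition. The argument is one induction, and its step consists of one inequality and one line segment. It uses no duality, no comparison of a group with its subsets, and no ordering of the averages selected in different iterations.

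The ingredients are classical. The inequality is the elementary best-ratio bound for the continuous knapsack problem [12]. The segment argument, which makes a single violated constraint tight, is the one behind Seidel's linear programming algorithm [13]. Keeping some optimum consistent with the choices made so far is the usual way to analyze greedy methods, including the sequencing algorithms above. Finally, [1, Sec. IV-A] already motivates condensation by a tight constraint, although its proof takes the longer route. The contribution here is a trial kernel that lets these ingredients justify condensing, selecting, and stopping all at once.

Section II states the linear programs, and Section III recalls the algorithm and explains the necessary correction at the root. Section IV proves optimality. Section V rederives the running time, and Section VI concludes.

¹Our descriptions of [6] and [7] are based on their abstracts.

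## II. PROBLEM FORMULATION

### A. Preliminaries

Let $\mathcal T$ be a finite tree with $Q$ nodes and root $0$, and let $p(k)$ denote the parent of node $k$. Each node carries a data value $B(k)\ge 0$. A *kernel* is a real function $\Psi$ on $\mathcal T$. Its *performance measure* and *volume* are

$$J(\Psi)=\sum_{k\in\mathcal T}B(k)\Psi(k),\qquad \operatorname{vol}(\Psi)=\sum_{k\in\mathcal T}\Psi(k).$$

As in the pseudocode of [1], the root is given an auxiliary parent $p(0)$. This node lies outside $\mathcal T$, and every kernel has the value 1 there by convention.

### B. The Linear Programs

Fix a volume bound $\gamma\ge0$.

**Linear Program 2′ (LP2′):** Maximize $J(\Psi)$ subject to

$$\Psi(k)\ge 0\qquad \forall k\in\mathcal T \tag{1}$$

$$\Psi(k)\le\Psi[p(k)]\qquad \forall k\in\mathcal T \tag{2}$$

$$\operatorname{vol}(\Psi)\le\gamma. \tag{3}$$

At the root, (2) reads $\Psi(0)\le1$. The program printed in [1], whose name we keep, has equality there.

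**Linear Program 2 (LP2):** Maximize $J(\Psi)$ subject to (1)–(3) and

$$\Psi(0)=1. \tag{4}$$

A prescribed root value $d>0$ reduces to (4) on dividing $\Psi$ and $\gamma$ by $d$. LP2′ is always feasible, while LP2 is feasible exactly when $\gamma\ge1$. Both feasible sets are closed subsets of $[0,1]^Q$, so each program has an optimal kernel whenever it is feasible.

## III. SOLUTION BY CONDENSATION

### A. Supernodes

The CSSA maintains a partition of $\mathcal T$ into connected sets called *supernodes*. Because $\mathcal T$ is a tree, a supernode $\mathcal S$ has exactly one node whose parent lies outside $\mathcal S$. This node is the *root* of $\mathcal S$. We write $n(\mathcal S)$ for the number of nodes in $\mathcal S$ and

$$v(\mathcal S)=\frac1{n(\mathcal S)}\sum_{k\in\mathcal S}B(k)$$

for its *supernode value* (SNV). If a kernel $\Psi$ is constant on $\mathcal S$, its value there is written $\Psi(\mathcal S)$.

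### B. The Algorithm

The algorithm also maintains a kernel $\Psi^\dagger$ and a volume counter $\Gamma$. Call a supernode *empty* if $\Psi^\dagger=0$ on it and *full* if $\Psi^\dagger=1$ on it.

**Condensing Sort and Select Algorithm [1]**

*Initialize:* Make each node a supernode. Set $\Psi^\dagger:=0$ on $\mathcal T$ and $\Gamma:=0$.

*Loop:* While $\Gamma<\gamma$ and an empty supernode exists:

1. *Find* an empty supernode $\mathcal S^*$ of largest SNV. Let $r$ be its root, and let $t:=(\gamma-\Gamma)/n(\mathcal S^*)$.
2. If $\Psi^\dagger[p(r)]=1$, *set* $\Psi^\dagger(\mathcal S^*):=\min(1,t)$ and $\Gamma:=\Gamma+n(\mathcal S^*)$.
3. Otherwise, *condense* $\mathcal S^*$ and the supernode containing $p(r)$ into one supernode.

*Output:* $\Psi^\dagger$.

The test for an empty supernode is not printed in [1]. It matters only when $\gamma>Q$.

### C. The Constraint at the Root

Theorem 2 of [1] states that this algorithm solves LP2 for every $\gamma\ge0$. That cannot hold for $\gamma<1$, and it can fail even when LP2 is feasible. Take a root with one child, data $B=(0,1)$, and $\gamma=1$. The CSSA condenses the two nodes and returns $(\tfrac12,\tfrac12)$, whereas the only feasible kernel of LP2 is $(1,0)$.

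One can repair either the program or the algorithm, and we prove both versions. The first replaces LP2 by LP2′. The second keeps LP2 and changes two initial values to

$$\Psi^\dagger(0):=1,\qquad \Gamma:=1.$$

We call this the *pinned start*, and the original initialization the *standard start*.

Suppose that $\gamma\ge1$ and that $B$ is largest at the root, as the magnitude of an ambiguity function is. If ties favor the root, the first iteration turns the standard start into the pinned start. The correction therefore leaves the time-frequency application intact.

## IV. OPTIMALITY OF THE CSSA

### A. The Main Theorem

**Theorem 1:** Consider any finite rooted tree, any data $B\ge0$, and any $\gamma\ge0$, with ties in Step 1 broken arbitrarily.

1. From the standard start, the CSSA returns a solution of LP2′. In particular, its output solves LP2 whenever it satisfies (4).
2. If LP2 is feasible, that is, if $\gamma\ge1$, then from the pinned start the CSSA returns a solution of LP2.

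In both cases, the output takes only the values 1 and 0 outside at most one supernode.

*Proof:* The words "feasible" and "optimal" refer to LP2′ for the standard start and to LP2 for the pinned start. Call a kernel *compatible* with the current state if it is constant on each supernode and equals 1 on the full ones. We show that each iteration either ends the algorithm with an optimal kernel or preserves the following invariant.

> **(I)** Every supernode is full or empty, $\Psi^\dagger$ is feasible with volume $\Gamma$, and some optimal kernel is compatible.

The invariant holds initially, when every feasible kernel is compatible.

Suppose that (I) holds at the beginning of an iteration, and let $\Psi$ be a compatible optimal kernel. Form a *trial kernel* by placing all of the unspent volume on $\mathcal S^*$:

$$G=\Psi^\dagger+t\,\mathbf 1_{\mathcal S^*}, \tag{5}$$

where $\mathbf 1_{\mathcal S^*}$ is the indicator function of $\mathcal S^*$. The kernel $\Psi$ has volume at most $\gamma-\Gamma$ on the empty supernodes, whose SNVs lie between 0 and $v(\mathcal S^*)$. Hence

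$$
\begin{aligned}
J(\Psi)&=J(\Psi^\dagger)+\sum_{\mathcal S\text{ empty}}v(\mathcal S)\,n(\mathcal S)\,\Psi(\mathcal S)\\
&\le J(\Psi^\dagger)+v(\mathcal S^*)(\gamma-\Gamma)=J(G).
\end{aligned}\tag{6}
$$

The kernel $G$ is compatible, is nonnegative, and has volume $\gamma$. For the pinned start it satisfies (4), since node 0 is full. Raising $\Psi^\dagger$ uniformly on $\mathcal S^*$ can break (2) only at a node of $\mathcal S^*$ whose parent is outside $\mathcal S^*$. Thus $G$ satisfies every constraint except possibly

$$G(r)\le G[p(r)],\qquad\text{that is,}\qquad t\le\Psi^\dagger[p(r)]. \tag{7}$$

*Case 1: (7) holds.* Then $G$ is feasible, and it is optimal by (6). Since $t>0$, (7) forces $\Psi^\dagger[p(r)]=1$ and $t\le1$. Step 2 therefore replaces $\Psi^\dagger$ by $G$ and makes $\Gamma\ge\gamma$, so the algorithm returns $G$.

*Case 2: (7) fails.* The quantity $X[p(r)]-X(r)$ is nonnegative at $X=\Psi$ and negative at $X=G$. Some kernel $\Psi'$ on the segment from $\Psi$ to $G$ therefore satisfies

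$$\Psi'(r)=\Psi'[p(r)]. \tag{8}$$

Compatibility and all the other constraints hold at both ends of the segment, and hence along it. So $\Psi'$ is compatible and feasible, and by (6) it is optimal. By (8), it remains compatible after the iteration:

- If $\Psi^\dagger[p(r)]=0$, Step 3 condenses two empty supernodes, and (8) says that $\Psi'$ has the same value on both.
- If $\Psi^\dagger[p(r)]=1$, then $t>1$ and Step 2 makes $\mathcal S^*$ full, while (8) says that $\Psi'(\mathcal S^*)=1$. The new $\Psi^\dagger$ is feasible, because it meets (2) at $r$ and has volume $\Gamma+n(\mathcal S^*)<\gamma$.

Thus Case 2 preserves (I).

Each iteration reduces the number of empty supernodes by one, so the algorithm stops. If Case 1 never occurs, then (I) holds on exit, with either no empty supernode or no unspent volume. The only compatible feasible kernel is then $\Psi^\dagger$ itself, which is therefore optimal.

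Finally, the output is either a 1/0 kernel or the kernel (5), which differs from one only on $\mathcal S^*$. The second sentence of part 1 holds because every feasible kernel of LP2 is feasible for LP2′. $\square$

### B. An Example

Let the root have children $a$ and $c$, and let $a$ have one child $b$. Listing the nodes in the order $(0,a,b,c)$, take $B=(9,2,8,6)$ and $\gamma=3$. Table I shows the run from the standard start. By (6), every trial kernel bounds the optimal value from above. Each of the first three violates one constraint, which the algorithm then makes tight. The fourth is feasible and is the output.

**TABLE I. Trial kernels in a run of the CSSA**

| $\mathcal S^*$ | SNV | $G$ | $J(G)$ | Violated constraint | Action |
|---|---|---|---|---|---|
| $\{0\}$ | 9 | $(3,0,0,0)$ | 27 | $\Psi(0)\le1$ | set to 1 |
| $\{b\}$ | 8 | $(1,0,2,0)$ | 25 | $\Psi(b)\le\Psi(a)$ | condense |
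| $\{c\}$ | 6 | $(1,0,0,2)$ | 21 | $\Psi(c)\le\Psi(0)$ | set to 1 |
| $\{a,b\}$ | 5 | $(1,\frac12,\frac12,1)$ | 20 | none | set to $\frac12$ and stop |

## V. FAST IMPLEMENTATION

For completeness, we rederive the time bound of [1, Theorem 5]. The counting follows [1], with the standard device of relabeling the smaller set used in place of up-trees.

**Theorem 2:** From either start, the CSSA can be implemented in $O(Q\log Q)$ worst-case time, with arithmetic operations and comparisons counted at unit cost.

*Proof:* For each supernode, store its root, its size, its data sum, and a list of its nodes. Label each node with its supernode, and keep the empty supernodes in a balanced search tree ordered by SNV. Initialization takes $O(Q\log Q)$ time.

There are at most $Q$ iterations. Each makes one search, at most two deletions, and at most one insertion, at a cost of $O(\log Q)$. When two supernodes are condensed, join their lists, add their sizes and sums, keep the root of the parent supernode, and relabel the nodes of the smaller one. A node is relabeled only when the size of its supernode at least doubles, so this happens at most $\log_2Q$ times per node. Step 2 writes to each node at most once. $\square$

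## VI. CONCLUSION

The optimality of the CSSA follows from examining a single iteration. Each iteration either returns a feasible kernel that attains an upper bound, or imposes an equality that some optimal kernel satisfies together with all the earlier ones. For nonnegative data, this proves that the original algorithm solves the program with $\Psi(0)\le1$, and that the pinned start solves every feasible instance with $\Psi(0)=1$. The essentially 1/0 form of the solution comes out of the same argument.

The proof also shows where the tree is needed. A connected set of nodes has only one edge leading toward the root, so the trial kernel can violate only one constraint. Under a general precedence relation it can violate several, and the segment argument no longer determines which of them to make tight.
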